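# Information Source Detection After the Peak: A Sharp Time Horizon for Highly Supercritical SIR Epidemics on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long the source of a Susceptible-Infected-Recovered (SIR) epidemic remains detectable from one snapshot that shows only the currently infected nodes. The network is a random $(g+1)$-regular graph on $n$ nodes, and the infection and recovery probabilities are $q,p\in(0,1)$. We assume that the epidemic is highly supercritical. This covers every $p,q$ when $g$ is a large enough constant, and every $p$ and $g\ge2$ when $q$ is close enough to one. Put $\alpha=(1-p)(1-q)$. The epidemic peaks near time $\log n/\log(\alpha+gq)$, and we prove that the horizon for source detection is
$$t^*=\Big(1+\frac{2\log(\alpha+\sqrt g\,q)}{\log\frac1{1-p}}\Big)\frac{\log n}{\log(\alpha+gq)} .$$
From any diverging delay after the peak until $O(\log\log n)$ slots before $t^*$, a near-linear-time algorithm finds a node within a constant distance of the source, with probability arbitrarily close to one given a nonempty snapshot. From $O(\log\log n)$ slots after $t^*$, the snapshot is asymptotically independent of the source and the network, although polynomially many nodes are still infected at first.

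## I. Introduction

An outbreak is often investigated only after it has passed its peak. By then the early cases have recovered. If recovery leaves no trace, as with a deleted post or a cleaned computer, the only evidence is a scattered set of nodes that have been slow to recover. Do these nodes say where the outbreak began, and for how long?

Zhu and Ying [1] formulated source detection for the SIR model in which recovered and susceptible nodes look alike. On an infinite regular tree with $gq>1$, they proved that the Jordan center of the infected nodes has bounded error in probability, however late the snapshot is taken. On such a tree the epidemic keeps an expanding front around its source. On a finite network the front disappears, so any guarantee must eventually expire.

We find the expiry time on random regular graphs, for highly supercritical epidemics. It comes well after the peak, and even after the last transmission. Nodes joined to the source by unusually many walks tend to be infected early, so they are underrepresented among the late cases. The source can be found for as long as this deficit exceeds the sampling noise.

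### A. Main Results

Let
$$\alpha=(1-p)(1-q),\qquad \lambda=\alpha+gq,\qquad \nu=\alpha+\sqrt g\,q,$$
$$t_0=\lfloor\log_\lambda n\rfloor,\qquad t^*=\Big(1+\frac{2\log\nu}{\log\frac1{1-p}}\Big)\log_\lambda n .$$
The early epidemic grows like $\lambda^t$, and we call $t_0$ the peak time. The following results hold for fixed, highly supercritical $(g,p,q)$, as defined in Section II-B.

- **Detection before the horizon (Theorem 7).** Suppose $t-t_0\to\infty$ and $t\le t^*-C_0\log\log n$. Select the node with the *fewest* non-backtracking walks of a prescribed length to the infected nodes. Given a nonempty snapshot, its distance from the source is bounded in probability. The algorithm uses $O(n\log n)$ additions and does not need $t$.

- **Impossibility after the horizon (Theorem 9).** If $t\ge t^*+C_0\log\log n$, the snapshot is asymptotically independent, in total variation, of the network and the source. No estimator improves on a random guess, even with unlimited computation and knowledge of $t$.

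The ratio $t^*/t_0$ tends to infinity with $g$. The horizon also precedes extinction. At time $t^*$ a large outbreak still has order $n^{\gamma}$ infected nodes, where $\gamma=1-2\log\nu/\log\lambda>0$.

### B. Related Work

Shah and Zaman [2] began the rigorous study of source detection, in a model without recovery. Our model and error criterion are those of [1]. Berenbrink et al. [3] found phase transitions on trees for independent cascades in which only the active nodes are seen. Message passing [4] and simulation [5] have been used on general graphs. See [6] for a survey.

Two earlier works address the observation time on graphs with cycles.

- Zhu and Ying [7] consider independent cascades on Erdős–Rényi graphs of at least logarithmic mean degree, with every node ever infected visible. They prove detection up to about two thirds of the saturation time, and impossibility once all nodes are infected.
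- Shah et al. [8] propose a horizon for Erdős–Rényi graphs based on the appearance of cycles in the infected subgraph. In our setting, detection remains possible long after saturation.

To our knowledge, matching bounds for the model of [1] on bounded-degree random graphs have not appeared before.

Several of our tools are standard. These are the directed percolation representation of SIR [9], the description of passage times by collisions of branching processes [10], and the second moment method with two independent copies of a hidden structure, as in [11]. The role of $\sqrt g$ in non-backtracking statistics is familiar from community detection and the Kesten–Stigum bound [12].

## II. Problem Formulation

### A. The SIR Model and the Network

Let $d=g+1$, with $dn$ even. The network $G$ is a uniform simple $d$-regular graph on $n$ nodes. The source $v^*$ is an independent uniform node, infected at time $0$. In each slot an infected node infects each susceptible neighbor with probability $q$, and then recovers permanently with probability $p$. We observe $G$ and the set $\mathcal I$ of nodes that are infected at time $t$.

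We identify a directed edge with the half-edge at its tail. Each node $u$ has an independent *mark*, consisting of independent geometric variables on $\{1,2,\dots\}$: an infectious period $D_u$ with parameter $p$, and a delay $\tau_h$ with parameter $q$ for each of its half-edges $h$. The weight of $h$ is $X_h=\tau_h$ if $\tau_h\le D_u$, and $X_h=\infty$ otherwise. Thus
$$\Pr(X_h=i)=q\alpha^{i-1},\qquad i\ge1. \tag{1}$$
A half-edge of finite weight is *open*. The infection time $T(u)$ is the least weight of a path from $v^*$ to $u$, and does not depend on the mark of $u$. The snapshot is
$$\mathcal I=\{u:T(u)\le t<T(u)+D_u\}.$$

In the proofs, $G$ is obtained by pairing the $dn$ half-edges uniformly. The result is simple with probability bounded away from zero, and is then uniform [13]. So error probabilities grow by at most a constant factor on passing to simple graphs.

All walks are non-backtracking: they never leave a node through the half-edge by which they just entered. The ball $B(x,s)$ consists of the edges with an endpoint at distance less than $s$ from $x$, together with their endpoints. For a subgraph $\Gamma$, the set $\partial\Gamma$ consists of the half-edges at its nodes that are not paired within $\Gamma$.

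### B. The Parameter Range

Let $\xi$ be the extinction probability of the Galton–Watson process with offspring generating function
$$f(x)=1-\alpha-q+\alpha x+qx^g.$$
Its mean is $\lambda$. Put $\vartheta=\sqrt g\,q/\nu$, and let $\mathrm{KL}$ denote relative entropy between Bernoulli laws.

We call $(g,p,q)$, with $g\ge2$ and $p,q\in(0,1)$, **highly supercritical** if there are $\epsilon,b>0$ for which the quantities
$$z=(1-p)^{-1-1/b},\qquad \kappa=1+\log_g z,\qquad \chi=\min\Big\{g^{-1/\epsilon},\frac{1-p}{2g}\Big\}$$
satisfy
$$\epsilon\kappa(1+b)\le10^{-4},\qquad \alpha z<1,\qquad \frac q{1-\alpha z}\le g^\epsilon, \tag{2}$$
$$q\ge g^{-\epsilon},\qquad \alpha\le gq/10,\qquad \lambda<g^\vartheta, \tag{3}$$
$$\xi^{g-1}<\chi,\qquad g\,\mathrm{KL}(g^{-2\epsilon}\|q)\ge(3/\epsilon)\log g. \tag{4}$$
These constants have not been optimized.

**Lemma 1.** *The parameters are highly supercritical if $p,q$ are fixed and $g$ is large enough. They are also highly supercritical if $g,p$ are fixed and $q<1$ is close enough to one.*

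*Proof.* In the first case, choose $b$ so that $z=(1-p)^{-1}(1-q)^{-1/2}$, and take $\epsilon=10^{-4}/(2+2b)$. As $g\to\infty$, we have $\kappa\to1$ and eventually $\xi\le1-q/2$. The relative entropy tends to a positive constant, and $\vartheta\log g-\log\lambda\to\log(1/q)>0$. All the conditions follow.

In the second case, take $b=1$ and $\epsilon=10^{-4}/(2\kappa)$. As $q\to1$, we have $\alpha,\xi\to0$, and the relative entropy diverges. Finally,
$$\vartheta\log g-\log\lambda=(1-q)\Big[1-(1-p)\Big(\frac1g+\frac{\log g}{\sqrt g}\Big)+o(1)\Big],$$
which is positive because $\log g\le\sqrt g-1/\sqrt g$. ∎

From now on the parameters are highly supercritical, $n$ is large, and $t-t_0\to\infty$. Define
$$\Lambda=\log_g n,\quad s=\lfloor(\tfrac12-\epsilon)\Lambda\rfloor,\quad J=\lfloor0.51\Lambda\rfloor,\quad k=\lfloor\vartheta t_0\rfloor,$$
$$l=\Big\lceil\frac{30\epsilon\kappa b\log n}{\log\frac1{1-p}}\Big\rceil,\qquad t_1=\min\{t,t_0+l\}.$$
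Conditions (2) and (3) give
$$g^{1-2\epsilon}\le\nu^2<\lambda\le g,\qquad \Lambda\le k\le t_0\le(1+2\epsilon)\Lambda,\qquad (1-p)^{-l}=O(n^{0.003}). \tag{5}$$
Here $\nu^2\le(\alpha+q)\lambda<\lambda$ follows from the Cauchy–Schwarz inequality.

Constants $c,C>0$ may depend on the parameters and on a truncation level $K$. The letter $L$ denotes a quantity $C(\log n)^A$, where the exponent $A$ is absolute but may change between occurrences. "Whp" means with probability tending to one.

## III. Reduction to a Seeded Tree

We first describe the epidemic near its source. We then study the infection of a typical node in an idealized tree, and couple that tree to $G$. Finally, we represent the snapshot as a sample of such nodes.

### A. The Early Outbreak

**Lemma 2.** *Consider a finite rooted tree whose root has at most $d$ children and whose other nodes have $0$ or $g$ children. Give its edges random factors in $[0,\zeta]$ with mean $1/g$, where $g\zeta^2<1$. Assume that the families of factors leaving different nodes are independent. Let $\Sigma$ be the sum, over all leaves, of the product of the factors from the root. Then $\Pr(\Sigma>2+y)\le e^{-cy^2}$ for $y\ge0$, uniformly in the tree.*

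*Proof.* We have $E\Sigma\le2$. Reveal the families in breadth-first order. A node at depth $i$ changes the conditional mean by at most $d\zeta^{i+1}$. The squares of these bounds have a bounded sum, so Azuma's inequality applies. ∎

By (1) and (5), the lemma applies to each of the factors
$$\lambda^{-X},\qquad g^{-1/2}\nu^{-X},\qquad \nu^{-X-X'}, \tag{6}$$
where $X'$ comes from an independent copy of the marks.

Let $\Gamma_0=B(v^*,s)$. It is a tree with probability $1-O(n^{-2\epsilon})$. For $\Gamma\supseteq\Gamma_0$ and $h\in\partial\Gamma$, let $a(h)$ be $X_h$ plus the least weight of a path in $\Gamma$ from $v^*$ to the node of $h$. Then $a(h)>s$. Put
$$W(\Gamma)=\sum_{h\in\partial\Gamma:\ a(h)\le t_0}\lambda^{-a(h)} .$$

Let $\mathcal S$ be the event that $\Gamma_0$ is a tree and $a(h)<\infty$ for some $h\in\partial\Gamma_0$. We regard the half-edges of $\partial\Gamma_0$ as terminal edges of this tree. For a node $y\in\Gamma_0$, let $U_y$ be the sum in Lemma 2 for the subtree below $y$, with factors $g^{-1/2}\nu^{-X}$. Let $\mathcal G_K$ be the event that $\Gamma_0$ is a tree and
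$$1/K\le W(\Gamma_0)\le K, \tag{7}$$
$$\sum_{h\in\partial\Gamma_0:\ |a(h)-s/\vartheta|\le K\sqrt{t_0}}g^{-s/2}\nu^{-a(h)}\ge1/K, \tag{8}$$
$$U_y\le K(1+\operatorname{dist}(v^*,y))\quad\text{for all }y\in\Gamma_0. \tag{9}$$

**Lemma 3.** *We have $\liminf\Pr(\mathcal S)>0$, $\Pr(\mathcal I\ne\emptyset,\mathcal S^c)\to0$, and $\lim_{K\to\infty}\limsup_n\Pr(\mathcal S\setminus\mathcal G_K)=0$.*

*Proof.* The open cluster on the infinite tree is supercritical. When it is finite, the epidemic ends in finite time. This gives the first two claims.

For the first two factors in (6), the sums over successive levels form $L^2$-bounded martingales. The probability that the limit on a $g$-ary subtree vanishes is less than one, and is a fixed point of the cluster's offspring generating function. Hence both limits are positive almost surely on survival.

Tilting (1) by these two factors makes $X$ geometric with parameter $gq/\lambda\ge0.9$ or $\vartheta$, respectively. By Chebyshev's inequality, the terms omitted from $W(\Gamma_0)$ have expected sum $o(1)$, and those omitted from (8) have expected sum $O(K^{-2})$. Markov's inequality now handles (7) and (8). Lemma 2 and a union bound over levels handle (9). ∎

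### B. The Influence of One Seed

Fix $\Gamma\supseteq\Gamma_0$ and its marks, with $|\partial\Gamma|\le\sqrt n$ and $W(\Gamma)\ge1/(2K)$.

The *seeded tree* is an infinite rooted $d$-regular tree with fresh marks, in which infection moves toward the root. An edge $e$ has depth $|e|\ge1$, and $S(e)$ is the weight of the path from its upper end to the root. For each $e$ and each $h\in\partial\Gamma$, there is an independent Poisson number of *seeds* $(e,h)$, with mean $1/(dn)$. Such a seed infects the upper end of $e$ at time $a(h)$. The root is therefore infected at time
$$T^\circ=\min_{\text{seeds }(e,h)}\{a(h)+S(e)\}.$$

The chance of appearing in the snapshot will be proportional to
$$w(T)=(1-p)^{t_0-T}\mathbf 1\{T\le t_1\}=\sum_{-\infty<i\le t_1}c_i\mathbf 1\{T>i\}, \tag{10}$$
where $c_i=p(1-p)^{t_0-i-1}$ for $i<t_1$ and $c_{t_1}=-(1-p)^{t_0-t_1}$. For an edge $e$ of depth $j$, define
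$$\delta_j(a,i)=\Pr\big(T^\circ>i,\ a+S(e)\le i\big).$$
Adding one seed $(e,h)$ changes $Ew(T^\circ)$ by $-\sum_ic_i\delta_j(a(h),i)$. Write $R_j(a)=g^{-j/2}\nu^{t_0-a}/\sqrt j$.

**Lemma 4.** *The following hold.*

*(a) There is a constant $i_0$ such that any $g-1$ given branches below a node all fail to infect it by time $t_0+i_0$ with probability at most $\chi$.*

*(b) $Ew(T^\circ)\le C$.*

*(c) Uniformly in $j$ and $a$,*
$$\sum_i|c_i|\delta_j(a,i)\le CR_j(a)+n^{0.01}\chi^{j-1}.$$
*For the single term $i=t_1$, the constant $C$ can be replaced by $o(1)$.*

*(d) If $W(\Gamma)\le K$, then $Ew(T^\circ)\ge c$. Moreover, $\sum_{i<t_1}c_i\delta_{k-s}(a,i)\ge cR_{k-s}(a)$ whenever $|a-s/\vartheta|\le K\sqrt{t_0}$.*

*Parts (a) and (c) remain true if the seed intensity is halved.*

*Proof.* **Step 1: part (a).** Explore one branch backward in time, starting with its top edge pending. By (1), in each slot a pending edge is replaced by its $g$ child edges with probability $q$, remains with probability $\alpha$, and otherwise disappears. The number $Z_r$ of pending edges is a Galton–Watson process with generating function $f$. By the Kesten–Stigum theorem [14], $\inf_rZ_r\lambda^{-r}>0$ almost surely on survival.

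Given this process, the number of seeds delivering infection by time $t_0+i$ dominates a Poisson variable of mean
$$\frac1{2dn}\sum_{a(h)\le t_0}Z_{t_0+i-a(h)}\ \ge\ c\lambda^i\inf_rZ_r\lambda^{-r}.$$
So the failure probability has an upper bound, uniform in $n$, that tends to $\xi$ as $i\to\infty$. Different branches are independent, and (4) gives (a).

Along a path descending from the root, choose $g-1$ side branches at each node. Call the node *late* if they all fail by time $t_0+i_0$. These events are independent of one another and of the weights on the path.

**Step 2: part (b).** The expected number of seeds above which every node is late is at most $n^{-1/2}\sum_jg^{j-1}\chi^j=O(n^{-1/2})$. Since $w=O(n^{0.003})$, this case contributes $o(1)$.

Otherwise, if $T^\circ<\infty$, follow an optimal path down to its first node that is not late, at depth $r$ say. Then $T^\circ$ is at most $t_0+i_0$ plus the weight of these $r$ edges. Since $E[(1-p)^{-X};X<\infty]=1/(1-p)$,
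$$Ew(T^\circ)\le o(1)+C\sum_{r\ge0}\Big(\frac{g\chi}{1-p}\Big)^r\le C.$$

**Step 3: part (c).** Let $S_y$ be a sum of $y$ independent weights. Let $\tilde S_y$ be a sum of $y$ independent geometric variables with parameter $\vartheta$. By (1),
$$\Pr(S_y=r)=g^{-y/2}\nu^r\Pr(\tilde S_y=r). \tag{11}$$
The local limit theorem gives $\Pr(S_{j-1}\le r)\le Cg^{-j/2}\nu^r/\sqrt j$. Hence the terms with $i\le t_0+i_0$ sum to at most $CR_j(a)$.

Now let $i=t_0+i_0+r$ with $r>0$. If $T^\circ>i$, every node on the path to $e$ within weight $r$ of the root is late. Split according to the number $y$ of edges of this path that are completed in the first $r$ backward slots. This gives
$$\delta_j(a,i)\le\chi^{j-1}+\sum_{y<j-1}\binom ry(q\chi)^y\alpha^{r-y}\Pr(S_{j-1-y}\le t_0+i_0-a).$$
Using $j/(j-y)\le y+1\le2^y$, we obtain
$$\delta_j(a,i)\le\chi^{j-1}+CR_j(a)\big(\alpha+\sqrt{2g}\,q\chi\big)^r .$$
The base of the last power is less than $\alpha+q(1-p)=1-p$. Also $|c_i|\le C(1-p)^{-r}$ and $\sum_i|c_i|=O(n^{0.003})$. Summing proves the first claim. The second follows because $t_1-t_0\to\infty$.

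**Step 4: part (d).** Condition on the weights along any one path from the root. Each is at least one, so the expected number of edges with $S(e)\le r$ is still at most $C\lambda^r$. The conditional probability of $T^\circ\le t_0-i_1$ is thus at most $CK\lambda^{-i_1}$. Choose a constant $i_1$ that makes this at most $1/2$.

By (a), $T^\circ\in(t_0-i_1,t_0+i_0]$ with probability at least $1/4$, so $Ew(T^\circ)\ge c$. Furthermore,
$$\delta_{k-s}(a,t_0-i_1)\ge\tfrac12\Pr(S_{k-s-1}=t_0-i_1-a).$$
The value $t_0-i_1-a$ is within $O(\sqrt{t_0})$ of $E\tilde S_{k-s-1}$. Equation (11) and the local limit theorem finish the proof. ∎

### C. Coupling with the Network

**Lemma 5.** *Let $\Gamma$ be $\Gamma_0$ or $\Gamma_0\cup B(x,s)$ for a fixed node $x$. Condition on $\Gamma$ and its marks, and assume $W(\Gamma)\ge1/(2K)$. Let $u_1,\dots,u_M$ be independent uniform nodes, where $M\le n^{0.01}$. They can be coupled with $M$ independent seeded trees so that each sample fails with probability at most $n^{-1/12}$, conditionally on the earlier samples. If sample $i$ does not fail, then:*

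*(a) $u_i\notin\Gamma$, and for $j\le J$ the walks of length $j$ to $u_i$ starting with $h\in\partial\Gamma$ correspond bijectively to the seeds $(e,h)$ of depth $j$ in tree $i$;*

*(b) $T(u_i)=T_i^\circ$.*

*The graph, the samples and the seeds are generated without consulting any mark. If no sample fails, the $u_i$ are distinct, and (b) is unaffected by changing marks outside a set $\mathcal V$ of $O(n^{0.52})$ nodes. This set contains $\Gamma$, contains no $u_i$, and is chosen without consulting any mark.*

*Proof.* **Step 1: construction.** Treat the samples in turn, mapping the root of tree $i$ to $u_i$. Give each tree edge of depth at most $J$ an independent *proposal*, uniform on all $dn$ half-edges. A proposal $h\in\partial\Gamma$ at $e$ counts as a seed $(e,h)$.

Process the tree breadth-first. Assign the child edges of each tree node, in uniformly random order, to the half-edges of its image other than the one by which it was reached. If the half-edge assigned to $e$ is already paired, follow that pairing. Otherwise pair it with the proposal if that is available, and with a uniform available half-edge if not. Denote the partner by $\iota(e)$. Completing the pairing uniformly at the end gives the correct law of $G$.

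A node outside $\Gamma$ copies the mark of the tree node that first visits it. Unvisited nodes receive fresh marks. Let $\mathcal V$ consist of $\Gamma$ and the nodes first visited by non-root tree nodes.

Declare failure if $u_i$ lies in $\Gamma$ or was visited before. Also stop and declare failure if the sample pairs more than $n^{0.1}$ half-edges of $\partial\Gamma$. Then $O(n^{0.52})$ nodes are ever visited, and $O(n^{0.11})$ half-edges of $\partial\Gamma$ are ever paired.

We compute the following probabilities given the earlier samples, as if the current sample were never stopped. Non-backtracking random walk on a regular graph preserves the uniform law on directed edges. Therefore
$$\Pr(\iota(e)=h)=1/(dn) \tag{12}$$
for every $e$ and $h$, and the same holds for the half-edge assigned to $e$. There are $O(n^{0.51})$ tree edges of depth at most $J$. By Markov's inequality, stopping has probability $O(n^{-0.09})$.

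**Step 2: seeds give walks.** Call a seed $(e,h)$ *faithful* if $\iota(e)=h$ and all the tree nodes above $e$ make first visits to nodes outside $\Gamma$. Suppose $h$ is unpaired when the sample begins. The seed can be unfaithful in three ways:

- a node on its path lands in $\Gamma$ or on a visited node;
- a half-edge needed by the path is chosen as a partner before its turn;
- $h$ is paired before $e$ is processed.

The first two have total probability $O(Jn^{-0.48})$. By (12), the third has probability $O(n^{-0.49})$. These events do not depend on the proposal at $e$. Allowing also for the half-edges paired by earlier samples, the expected number of unfaithful seeds is
$$O(n^{0.01}Jn^{-0.48})+O(n^{0.11+0.51-1})=O(n^{-0.38}).$$

**Step 3: walks give seeds.** The walks in (a) correspond to the pairs $(e,h)$ with $\iota(e)=h\in\partial\Gamma$. By (12), their expected number equals the expected number of seeds. So the expected number of these pairs that are not faithful seeds is also $O(n^{-0.38})$. Declare failure if there is such a pair or an unfaithful seed.

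Replace the seeds by Poisson seeds, at a further failure probability $O(n^{0.51}/n)$. Add independent Poisson seeds below depth $J$. This proves (a).

**Step 4: infection times.** Let $j_0=\lceil\epsilon\Lambda\rceil$. Declare failure if some path of $j_0$ edges from the root has its first $j_0$ nodes all late. This has probability at most $dg^{j_0}\chi^{j_0}=O(n^{\epsilon-1})$.

A seed showing that one of these nodes is not late has depth at most $j_0+t_0+i_0-s\le J$, so it is faithful. Hence every walk of length $j_0$ into $u_i$ contains a node whose true infection time is at most $t_0+i_0$. Since weights are at least one, an optimal path to $u_i$ has at most $t_0+i_0+j_0$ edges.

Its first $s$ edges lie in $\Gamma$. From its first exit from $\Gamma$ onward, it is therefore the path of a faithful seed. In the tree, the same comparison shows that no seed below depth $J$ attains a finite minimum in $T_i^\circ$. Thus $T(u_i)=T_i^\circ$. Only marks in $\mathcal V$ were used. ∎

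### D. The Snapshot as a Sample

For the analysis, retain each node independently with probability $\varphi$, chosen so that
$$m:=\varphi n(1-p)^{t-t_0}=\min\{n(1-p)^{t-t_0},\,n^{20\epsilon}\}.$$
Let $\mathcal I'$ be the retained part of $\mathcal I$. Call $u$ a *candidate* if it is retained and $D_u>t-t_1$. The number $M$ of candidates is binomial, with mean
$$\bar M=m(1-p)^{t_0-t_1}=O(n^{0.005}).$$

**Lemma 6.** *Take an epidemic on $G$ from $v^*$. Independently of it, take $M$ as above and uniform nodes $u_1,\dots,u_M$. Given these, let $O_1,\dots,O_M$ be independent Bernoulli variables with means $(m/\bar M)\,w(T(u_i))$. This model can be coupled with the original one, with the same $G$ and $v^*$, so that whp the marks on $\Gamma_0$ agree and the following holds: if $\Gamma_0$ is a tree satisfying (7), then*
$$\mathcal I'=\{u_i:O_i=1\}.$$

*Proof.* **Step 1: short paths.** We show that whp, under the stated condition, every node that is ever infected has an open path from $v^*$ with at most $(1+5\epsilon)\Lambda$ edges. Call such a path *short*.

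Expose only the open paths of length at most $s$ from $v^*$ and the marks of their nodes. Let $F$ be the set of unpaired open half-edges of these nodes. By (7), we may assume $|F|\ge\lambda^s/K\ge n^{1/2-2\epsilon}$.

From any other node $u$, search backward along open edges, breadth-first. To process a node, pair its free half-edges and inspect their partners. Stop on reaching $F$, on exhausting the search (in which case $T(u)=\infty$), or after processing $\lceil n^{1/2+3\epsilon}\rceil$ nodes.

A pairing lands on a previously seen node with conditional probability at most $n^{-0.4}$. So with probability $1-o(1/n)$, for every $r$, at most $10+r/\log n$ pairings of the first $r$ processed nodes do so. For $r\ge\epsilon\Lambda$, this leaves at least $gr-o(r)$ pairings to unseen nodes, each of which adds a node to the search with probability at least $q$. By the Chernoff bound and (4), with probability $1-n^{-3+o(1)}$ they add at least $g^{1-2\epsilon}r$ nodes, simultaneously for all such $r$.

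After its first $\epsilon\Lambda$ generations, the search thus grows by a factor of at least $g^{1-2\epsilon}$ per generation. It stops within $(\frac12+6\epsilon)\Lambda$ generations. The probability of making $n^{1/2+3\epsilon}$ pairings without reaching $F$ is at most $\exp(-n^\epsilon/d)$. A union bound over $u$ proves the claim.

**Step 2: late infections.** By (2), $E[z^X;X<\infty]\le g^\epsilon z$. Summing over paths,
$$\sum_uE\big[z^{T(u)};\ u\text{ has a short path}\big]\le C(g^{1+\epsilon}z)^{(1+5\epsilon)\Lambda}\le Cn^{1+7\epsilon\kappa}z^{t_0}. \tag{13}$$
If $t_1<t$, the expected number of $u\in\mathcal I'$ with a short path and $T(u)>t_1$ is therefore at most
$$C\varphi(1-p)^{t-t_1}z^{t_0-t_1}n^{1+7\epsilon\kappa}=Cmn^{7\epsilon\kappa}(1-p)^{l/b}\le Cn^{-3\epsilon\kappa}.$$
So we may assume that all nodes of $\mathcal I'$ have $T(u)\le t_1$, and hence are candidates.

**Step 3: resampling.** Start with ordinary marks and retention coins. Independently choose a set with the law of the candidate set. On that set, resample the marks and coins conditionally on being a candidate. At every other node that was a candidate, resample conditionally on not being one. The resulting configuration has the original law.

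Whp the chosen set is $\{u_1,\dots,u_M\}$. Apply Lemma 5 with $\Gamma=\Gamma_0$ to the initial marks. Whp no sample fails. Whp $\mathcal V$ contains no initial candidate, since $n^{0.52}\bar M/n\to0$. Then resampling changes neither the marks on $\Gamma_0$ nor any $T(u_i)$.

Finally, a candidate infected at time $T\le t_1$ is still infected at time $t$ with probability $(1-p)^{t_1-T}=(m/\bar M)w(T)$. ∎

*Remark.* Lemmas 3–6 show that at time $\lfloor t^*\rfloor$, on $\mathcal S$, the size of $\mathcal I$ is of order $m\asymp n^\gamma$ in probability. By (13), whp the last transmission occurs by time $t_0+(1+8\epsilon\kappa)\log_zn$. On the other hand, $t^*-t_0\ge(1-2\epsilon)(1+1/b)\log_zn$. By (2), transmission therefore ends at least $c\log n$ slots before $t^*$.

## IV. The Fewest-Walks Algorithm

Let $N_k(x,u)$ be the number of walks of length $k$ from $x$ to $u$. Our estimator is
$$v^\dagger\in\arg\min_x\sum_{u\in\mathcal I}N_k(x,u),\qquad k=\Big\lfloor\frac{\sqrt g\,q}{\nu}\lfloor\log_\lambda n\rfloor\Big\rfloor .$$

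**Algorithm 1: Fewest Walks**

1. For every directed edge, set $\mu_1(x\to y)=\mathbf 1\{y\in\mathcal I\}$.
2. For $r=1,\dots,k-1$, set $\mu_{r+1}(x\to y)=\sum_{y'\sim y,\ y'\ne x}\mu_r(y\to y')$.
3. Return a node $x$ minimizing $\sum_{y\sim x}\mu_k(x\to y)$.

As in the reverse infection algorithm of [1], messages travel outward from the infected nodes. That algorithm selects the node that first hears from all of them. After the peak, we select the node that hears least in round $k$.

## V. Performance Analysis

**Theorem 7.** *Let $(g,p,q)$ be highly supercritical. There is a constant $C_0$ with the following property. If $t-t_0\to\infty$ and $t\le t^*-C_0\log\log n$, then $\liminf\Pr(\mathcal I\ne\emptyset)>0$. Moreover, for every $\eta>0$ there is $d_\eta$, depending only on $\eta,g,p,q$, such that*
$$\limsup_{n\to\infty}\Pr\big(\operatorname{dist}(v^\dagger,v^*)>d_\eta\ \big|\ \mathcal I\ne\emptyset\big)\le\eta .$$

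*Proof.* Fix $K$. We work on $\mathcal G_K$ and on the event of Lemma 8 below. Put
$$\bar N=\frac{dg^{k-1}}n\ge1,\qquad \Delta=\frac{g^{k/2}\nu^{t_0}}{n\sqrt{t_0}},\qquad \Theta=\frac{m\nu^{2t_0}}n .$$
By (5), $\Delta\ge n^{-3\epsilon}$. If $\varphi=1$, then $\Theta\asymp(1-p)^{t-t^*}$. Otherwise $\Theta\ge n^{17\epsilon}$. By choosing $C_0$, we can therefore make $\Theta$ exceed any prescribed power of $\log n$.

The arithmetic–geometric mean inequality gives $\lambda/\nu=1-\vartheta+\vartheta\sqrt g\ge g^{\vartheta/2}$. Hence
$$\frac{m\Delta}{\sqrt{m\bar N}}\ge c\sqrt{\frac\Theta{t_0}},\qquad \frac{m\Delta}{\bar N}\ge\frac{c\,\Theta}{\sqrt{t_0}}. \tag{14}$$

Write $r_x=\operatorname{dist}(x,v^*)$. Call $x$ *near* if $r_x\le4\epsilon\Lambda$, and *far* otherwise. We use $\Gamma=\Gamma_0$ for near nodes and $\Gamma=\Gamma_0\cup B(x,s)$ for far nodes.

For $h\in\partial\Gamma$, let $n_x(h,i)$ count the walks from $x$ whose first $i-1$ edges lie in $\Gamma$ and whose $i$th edge is $h$. By Lemma 8, $n_x(h,i)\le L$ for $i\le k$. Define
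$$U(x)=\sum_{h\in\partial\Gamma}\sum_{i\le k}n_x(h,i)\,g^{-i/2}\nu^{-a(h)} .$$

**Step 1: bounds on $U(x)$.** For near $x$, group the walks by the node $y$ at which they leave the path from $x$ to $v^*$. Since $\sqrt g\ge\nu$, (9) gives
$$U(x)\le\sum_yg^{-\operatorname{dist}(x,y)/2}\nu^{-\operatorname{dist}(v^*,y)}U_y\le K(1+r_x)^2\nu^{-r_x}. \tag{15}$$

Let $x$ be far. If $\Gamma$ is disconnected, then $U(x)=0$ and $W(\Gamma)=W(\Gamma_0)$. Otherwise $\Gamma$ consists of the trunk of Lemma 8, which has $O(\log n)$ nodes, and trees hanging from it. By Lemma 2, whp the sum with factors $g^{-1/2}\nu^{-X}$ is at most $\log n$ on every one of these trees, for every $x$. Grouping walks by their last trunk node gives
$$U(x)\le L\nu^{-r_x}\le Ln^{-\epsilon}. \tag{16}$$

We also check the hypothesis on $W(\Gamma)$. A half-edge of $\partial\Gamma_0$ that is paired in $\Gamma$ lies within distance $s$ of $x$. The trunk node from which it hangs is then at least as close to $x$ as to $v^*$, so it has depth at least $r_x/2$ in $\Gamma_0$. There are $O(g^sn^{-2\epsilon}\log n)$ such half-edges, each contributing at most $\lambda^{-s}$ to $W(\Gamma_0)$. Since $(g/\lambda)^s\le n^{\epsilon/2}$, we get $W(\Gamma)\ge1/(2K)$.

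**Step 2: the mean score.** Fix $x$, and condition on $\Gamma$ and its marks. In the seeded tree, put
$$N^\circ=\sum_{\text{seeds }(e,h)}n_x(h,k+1-|e|).$$
Only depths at most $J$ contribute. Splitting a walk at its first exit from $\Gamma$ shows that $N_k(x,u_i)=N^\circ_i$ whenever sample $i$ of Lemma 5 does not fail.

The mean of $N^\circ$ is $1/n$ times the number of length-$k$ walks from $x$ that leave $\Gamma$. At most $L\sqrt n$ such walks stay inside, so $EN^\circ=\bar N+O(Ln^{-1/2})$.

A Poisson variable $P$ of mean $\sigma$ satisfies $\operatorname{Cov}(P,\phi(P))=\sigma E[\phi(P+1)-\phi(P)]$ for bounded $\phi$. Apply this to each seed count. With $j=k+1-i$, we obtain
$$\operatorname{Cov}(w(T^\circ),N^\circ)=-\frac1n\sum_{h}\sum_{i\le k}n_x(h,i)\,g^{j-1}\sum_{i'}c_{i'}\delta_j(a(h),i').$$

Now use Lemma 4(c). Its terms $n^{0.01}\chi^{j-1}$ contribute $O(Ln^{-0.49})=o(\Delta)$. Its main terms contribute at most $C\Delta U(x)$ for near $x$, where always $j\ge0.4\Lambda$. For far $x$ they contribute at most $C\Delta\sqrt{t_0}\,U(x)$. By (15) and (16), uniformly in $x$,
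$$E[w(T^\circ)(N^\circ-\bar N)]\ge-\big(C(1+r_x)^2\nu^{-r_x}+o(1)\big)\Delta. \tag{17}$$

For $x=v^*$, only $j=k-s$ occurs. The term $i'=t_1$ contributes $o(\Delta)$, and all other terms are nonpositive. Lemma 4(d) and (8) give
$$E[w(T^\circ)(N^\circ-\bar N)]\le-c\Delta. \tag{18}$$

**Step 3: concentration.** In the model of Lemma 6, put
$$H'(x)=\sum_iO_i\,(N_k(x,u_i)-\bar N).$$
Condition on $M$, which is $(1+o(1))\bar M$ whp. The corresponding terms $O_i^\circ(N_i^\circ-\bar N)$ in the seeded trees are independent. Their mean is $m/\bar M$ times the expectation in (17).

The variable $N^\circ$ is compound Poisson, with jumps at most $L$ and mean $\bar N-o(1)$. By Bernstein's inequality, $|N^\circ-\bar N|\le L\sqrt{\bar N}$ except with probability $n^{-10}$, and truncating at this level changes the mean negligibly. Also $\sum_iEO_i^\circ\le Cm$ by Lemma 4(b). A second application of Bernstein's inequality shows that the sum of the tree terms is within $L\sqrt{m\bar N}$ of its mean, except with probability $O(n^{-3})$.

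The probability that at least $50$ samples fail is at most $(Mn^{-1/12})^{50}\le n^{-3}$. Each term of $H'(x)$ is at least $-\bar N$, so fewer failures can lower the sum by at most $L\bar N$. By (14), both errors are $o(m\Delta)$. For $x=v^*$, whp no sample fails at all. A union bound over $x$ shows that whp
$$H'(v^*)\le-cm\Delta,\qquad H'(x)\ge-\big(C(1+r_x)^2\nu^{-r_x}+o(1)\big)m\Delta\ \text{ for all }x. \tag{19}$$

**Step 4: removing the thinning.** Let $H(x)=\sum_{u\in\mathcal I}(N_k(x,u)-\bar N)$. By Lemma 6, we may identify $H'$ with the same sum over $\mathcal I'$. If $\varphi=1$, then $H=H'$.

Otherwise $m=n^{20\epsilon}$. Whp $|\mathcal I'|\le Cm$, and binomial concentration then implies that whp $\varphi|\mathcal I|\le2Cm$. Each summand has absolute value at most $n^{5\epsilon}$, by Lemma 8. Bernstein's inequality for the retention coins gives, whp,
$$\max_x|H'(x)-\varphi H(x)|\le Ln^{15\epsilon}=o(m\Delta).$$

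Thus (19) holds for $\varphi H$. In particular $\mathcal I\ne\emptyset$, and every minimizer of $H$ lies within a distance of $v^*$ that depends only on $K,g,p,q$.

Given that $\Gamma_0$ is a tree, the event $\mathcal G_K$ is independent of $G$. For large $K$, its probability therefore stays bounded away from zero when $G$ is conditioned to be simple. Choosing $K$ large in Lemma 3 completes the proof. ∎

**Lemma 8.** *Whp the following hold for all nodes $x,y$, with $\Gamma=B(x,s)\cup B(y,s)$.*

*(a) If $\Gamma$ is connected, repeatedly deleting leaves other than $x,y$ leaves a subgraph, called the trunk, with $O(\log n)$ nodes.*

*(b) Any two nodes are joined in $\Gamma$ by at most $L$ walks of any given length up to $k$.*

*(c) $N_k(x,y)\le n^{5\epsilon}$.*

*Proof.* Exposing $\Gamma$ takes $O(g^s)$ pairings, each of which closes a cycle with probability $O(g^s/n)$. So $r$ cycles are closed with probability at most $(Cn^{-2\epsilon})^r$. Hence whp all these subgraphs have a bounded number of independent cycles. Their components have diameter $O(\log n)$, which proves (a). The same bound holds if any other two nodes are protected from deletion.

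The same counting shows that whp every ball of radius $\lfloor\Lambda/5\rfloor$ contains at most one cycle, because each ball is an exception with probability $O(n^{-6/5})$. Two nodes are then joined by at most two walks of any given length up to that radius.

A walk between two nodes of $\Gamma$ stays in their trunk. Cut it into at most $11$ pieces of length at most $\lfloor\Lambda/5\rfloor$. There are $O(\log n)$ choices for each cut point, which proves (b).

For (c), choose the first $k-2s$ steps in $O(n^{4\epsilon})$ ways. The remaining $2s$ steps lie in the union of two balls of radius $s$, so (b) applies. ∎

## VI. Impossibility Beyond the Horizon

**Theorem 9.** *Let $(g,p,q)$ be highly supercritical. There is a constant $C_0$ such that, if $t\ge t^*+C_0\log\log n$, then*
$$\big\|\operatorname{Law}(G,v^*,\mathcal I)-\operatorname{Law}(G,v^*)\otimes\operatorname{Law}(\mathcal I)\big\|_{\rm TV}\to0 .$$
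*Consequently, any list of $o(n)$ nodes computed from $(G,\mathcal I,t,p,q)$ contains the source with probability $o(1)$. For any $\omega_n\to\infty$, every estimator is whp at distance at least $\log_gn-\omega_n$ from the source.*

*Proof.* Here $\varphi=1$, so $\mathcal I'=\mathcal I$. Choose $C_0$ so that $\Theta=m\nu^{2t_0}/n\le(\log n)^{-6}$.

**Step 1: reduction.** Fix $K$, and assume that $\Gamma_0$ is a tree. Index $\partial\Gamma_0$ by the terminal edges of a fixed abstract tree. The vector $a=(a(h))_h$ is then independent of $(G,v^*)$. Its *histogram* records how many $h$ have $a(h)=i$, for each $i\le t_1$.

Condition (7) depends only on the histogram. There are $e^{O(\log^2n)}$ histograms, so those of probability below $e^{-\log^3n}$ have total probability $o(1)$. Condition on any other histogram that satisfies (7). Condition also on $M$, which is at most $\bar M\log n$ whp.

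By Lemmas 5 and 6, we may replace $\mathcal I$ by $\{u_i:O_i^\circ=1\}$. Let $\Pi_i$ be the seeds of tree $i$, and put
$$F_a(\Pi)=E[w(T^\circ)\mid\Pi,a].$$
The collection $(G,v^*,(u_i),(\Pi_i))$ is independent of $a$ and of the marks in the seeded trees. Given this collection and $a$, the $O_i^\circ$ are independent, with means $(m/\bar M)F_a(\Pi_i)$. It therefore suffices to show that $(O_i^\circ)$ is asymptotically independent of $(\Pi_i)$.

**Step 2: the second moment.** The number $Q=(m/\bar M)E_\Pi F_a$ depends on $a$ only through its histogram. By Lemma 4, $Q\asymp m/\bar M=o(1)$.

Compare the law of $((\Pi_i),(O_i^\circ))$ with the law in which the $O_i^\circ$ are independent Bernoulli$(Q)$ variables, independent of the seeds. Squaring the likelihood ratio shows that its second moment is
$$E\Big[\Big(1+\frac{(m/\bar M)^2\operatorname{Cov}_\Pi(F_a,F_{a'})}{Q(1-Q)}\Big)^M\Big]\le E\exp\big(Cm\log n\,|\operatorname{Cov}_\Pi(F_a,F_{a'})|\big). \tag{20}$$
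Here $a$ and $a'$ are independent, and each is conditioned on the given histogram.

**Step 3: the covariance.** Give one seeded tree two independent sets of marks, to be used with $a$ and $a'$ respectively. Given these marks, the event $\{T^\circ>i\}$ says that there is no seed in
$$A=\{(e,h):a(h)+S(e)\le i\}.$$
Define $A'$ in the same way for the second copy and a time $i'$. Write $|\cdot|$ for the seed intensity of a set. The covariance of the two events is
$$e^{-|A\cup A'|}\big(1-e^{-|A\cap A'|}\big),$$
which lies between $0$ and $|A\cap A'|\,e^{-|A|/2}e^{-|A'|/2}$.

Expand $|A\cap A'|$ as a sum over $(e,h)$. The expectation over the two sets of marks then factorizes. The factor $E[\mathbf 1\{(e,h)\in A\}e^{-|A|/2}]$ is exactly $\delta_{|e|}(a(h),i)$ at half the seed intensity. Depths greater than $t_1$ do not contribute. By (10) and Lemma 4(c),
$$|\operatorname{Cov}_\Pi(F_a,F_{a'})|\le\frac Cn\sum_{j\le t_1}g^j\sum_h\big(R_j(a(h))+n^{0.01}\chi^{j-1}\big)\big(R_j(a'(h))+n^{0.01}\chi^{j-1}\big).$$
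We have $|\partial\Gamma_0|\le\sqrt n$ and $\nu^{t_0-a(h)}\le(n/\lambda^s)^{1/2}\le n^{1/4+\epsilon}$. So the terms involving $\chi$ total $O(n^{-1/5})$, and
$$|\operatorname{Cov}_\Pi(F_a,F_{a'})|\le\frac{C\nu^{2t_0}\log n}n\,\Omega+O(n^{-1/5}),\qquad \Omega=\sum_h\nu^{-a(h)-a'(h)} .$$

**Step 4: the overlap.** Without conditioning on histograms, Lemma 2 with the last factor in (6) gives $Ee^\Omega\le C$. With the conditioning, $Ee^\Omega\le Ce^{2\log^3n}$.

Put $\beta=C\Theta\log^2n$, which is at most one. Since $mn^{-1/5}\log n\to0$, Jensen's inequality bounds (20) by
$$e^{o(1)}Ee^{\beta\Omega}\le e^{o(1)}\big(Ce^{2\log^3n}\big)^\beta=1+o(1).$$
The two laws in Step 2 are therefore at total variation distance $o(1)$. Under the comparison law, $\{u_i:O_i^\circ=1\}$ is independent of $(G,v^*)$.

Average over $M$ and the histogram, both of which are independent of $(G,v^*)$. When (7) fails, use the empty set in place of $\mathcal I$. By Lemma 3, this changes the snapshot with probability at most $\Pr(\mathcal S\setminus\mathcal G_K)+o(1)$.

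Letting $K\to\infty$ shows that the joint law is within $o(1)$ of a product law. This remains true after conditioning $G$ to be simple, and it implies closeness to the product of the marginals. Under that product, the source is uniform given the observation. A ball of radius $\log_gn-\omega_n$ has $o(n)$ nodes, so the remaining claims follow. ∎

## VII. Conclusion

For highly supercritical SIR epidemics on random regular graphs, we located the last time at which one snapshot reveals the source, to within $O(\log\log n)$ slots. Across that window, the best achievable error passes from a constant to that of a random guess. Between the peak and the horizon, counting non-backtracking walks achieves constant error.

We have not treated snapshots taken before $t_0+O(1)$, the case $p=1$, or parameters outside (2)–(4). The first two conditions in (2) ensure that the late cases are mostly slow recoveries. Nearer the epidemic threshold, long transmission chains can dominate instead, and we expect the formula for the horizon to change.

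## Appendix: Notation Table

| Symbol | Meaning |
|---|---|
| $q,\ p,\ d=g+1$ | infection probability, recovery probability, degree |
| $\alpha,\ \lambda,\ \nu$ | $(1-p)(1-q)$, $\ \alpha+gq$, $\ \alpha+\sqrt g\,q$ |
| $t_0,\ t_1,\ t^*$ | peak time, cutoff for infection times, horizon |
| $v^*,\ v^\dagger,\ \mathcal I$ | source, estimator, infected set |
| $s,\ J,\ k$ | radius around the source, coupling depth, walk length |
| $a(h)$ | time at which infection leaves $\Gamma$ through $h$ |
| $T(u),\ T^\circ$ | infection times in the network and in the seeded tree |
| $m,\ M$ | scale of the thinned snapshot, number of candidates |
| $\Theta$ | signal-to-noise ratio $m\nu^{2t_0}/n$ |

## References

[1] K. Zhu and L. Ying, "Information source detection in the SIR model: A sample path based approach," arXiv:1206.5421, 2012.

[2] D. Shah and T. Zaman, "Rumors in a network: Who's the culprit?" *IEEE Trans. Inf. Theory*, vol. 57, 2011.

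[3] P. Berenbrink, M. Hahn-Klimroth, D. Kaaser, L. Krieg, and M. Rau, "Inference of a rumor's source in the independent cascade model," arXiv:2205.12125, 2022.

[4] A. Y. Lokhov, M. Mézard, H. Ohta, and L. Zdeborová, "Inferring the origin of an epidemic with a dynamic message-passing algorithm," arXiv:1303.5315, 2013.

[5] N. Antulov-Fantulin, A. Lančić, T. Šmuc, H. Štefančić, and M. Šikić, "Identification of patient zero in static and temporal networks: Robustness and limitations," arXiv:1406.2909, 2014.

[6] X.-X. Zhan et al., "Source detection in complex networks: Observability, identifiability, and inference frameworks," arXiv:2611.34652, 2026.

[7] K. Zhu and L. Ying, "Source localization in networks: Trees and beyond," arXiv:1510.01814, 2015.

[8] C. Shah et al., "Finding patient zero: Learning contagion source with graph neural networks," arXiv:2006.11913, 2020.

[9] E. Kenah and J. M. Robins, "Second look at the spread of epidemics on networks," *Phys. Rev. E*, vol. 76, 036113, 2007.

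[10] S. Bhamidi, R. van der Hofstad, and G. Hooghiemstra, "Universality for first passage percolation on sparse random graphs," *Ann. Probab.*, vol. 45, 2017.

[11] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni, "Searching for a trail of evidence in a maze," *Ann. Statist.*, vol. 36, 2008.

[12] F. Krzakala et al., "Spectral redemption in clustering sparse networks," *Proc. Natl. Acad. Sci. USA*, vol. 110, 2013.

[13] B. Bollobás, "A probabilistic proof of an asymptotic formula for the number of labelled regular graphs," *European J. Combin.*, vol. 1, 1980.

[14] H. Kesten and B. P. Stigum, "A limit theorem for multidimensional Galton–Watson processes," *Ann. Math. Statist.*, vol. 37, 1966.
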